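\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}[section]

\newcommand{\A}{\mathcal A}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}\hskip 0.6em}

\title{A Simpler Lower Bound Proof for\\ Deterministic Caching with Delayed Hits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A delayed hit is a request for an item that is already on its way to the cache.
Manohar and Williams showed that with cache size $k$, delay $Z$, and more than
$k$ items, every deterministic online algorithm has (strict) competitive ratio
at least $1+k(Z+1)/2=\Omega(kZ)$. Their proof assembles a hard input from
isolated blocks of requests, using a marking procedure.

We prove the same bound with no blocks, no idle steps and no marks. After a
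fixed opening of $Z$ steps, the adversary requests whichever item the algorithm
lacks, and stops when the algorithm has paid the amount we want it to pay.
\end{abstract}

\section{Introduction}

A cache keeps $k$ items close at hand and fetches all others from a backing
store. In the classical theory, each fetch ends before the next request
arrives. In the \emph{delayed hits} model of Atre, Sherry, Wang and Berger
\cite{ASWB20}, a fetch lasts $Z$ steps, and requests keep arriving in the
meantime. The cost of an algorithm is the total time that requests spend
waiting.

For example, let $Z=4$, and suppose that an uncached item is requested at steps
$1$, $3$ and $4$. The item arrives at the end of step $4$, so the three
requests wait $4$, $2$ and $1$ steps. In general, a fetch costs $Z$ if only
the request that started it is waiting, and $Z(Z+1)/2$ if the item is requested
at every step until it arrives. Manohar and Williams \cite{MW20} used this gap
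to show that delayed hits multiply the classical lower bound for deterministic
online caching by $\Omega(Z)$. This note gives a simpler proof of their
theorem.

\subsection{Our result}

\begin{theorem}[\cite{MW20}]\label{thm:main}
Let $k,Z\ge1$, and let the number of items be $n>k$. Every deterministic online
algorithm $\A$ for caching with delayed hits has competitive ratio
\[
  \alpha_\A\;\ge\;1+\frac{k(Z+1)}{2}\;=\;\Omega(kZ).
\]
\end{theorem}

This is Theorem~1 of \cite{MW20}, with the range of parameters and the constant
obtained in its proof. As in that paper, an algorithm may decline to cache a
fetched item, and the competitive ratio is strict, meaning that no additive
constant is allowed.

The idea is to fix in advance how much $\A$ will pay, and to keep requesting
its missing item until it has paid that much. The lower bound on $\A$'s latency
then holds by construction. The only thing to check is that few distinct items
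get requested. This holds because each new item stays missing for $Z$ steps,
and so uses up a $1/k$ fraction of the budget. The full proof is in
Section~\ref{sec:ratio} and relies on no outside result.

\subsection{Prior work}

Requesting the one item out of $k+1$ that the online algorithm lacks is the
adversary of Sleator and Tarjan \cite{ST85} for classical caching. For delayed
hits, Gurushankar, Singer and Subercaseaux \cite{GSS25} proved that LRU is
$O(kZ)$-competitive. Their formulation differs slightly from that of
\cite{MW20}: it has no idle steps, and a delayed hit does not start a fetch of
its own. Our proof uses no idle steps and is valid under either fetch rule.
Lower bounds for a distributed version of the problem appear in \cite{LTC26}.

The closest work is \cite{MW20} itself. That proof defines two blocks, a
\emph{pure} request $(0^Z,i,0^Z)$ and a \emph{bursty} request $(0^Z,i^Z,0^Z)$,
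where $0$ is an idle step. It argues that the idle steps isolate the blocks from
one another, so that each block hits or misses as a whole. It then issues one
pure request, followed by bursty requests for the missing item, and marks the
items of the bursts until $k$ are marked.\footnote{As written, this procedure
does not stop if $k\ge2$ and the algorithm never changes its cache. The gap is
easily repaired, for instance by stopping after $k$ bursts.} The marks can be
avoided by issuing exactly $k$ bursts. We recall this variant from Zhang et
al.\ \cite{ZTL22}, who study a more general model, although we have not
rechecked their text. It is the simplest earlier proof that we know, and it
still needs both blocks and their isolation.

Two ideas in our proof come from \cite{MW20}: one cheap initial miss lets the
offline algorithm choose its cache, and $Z$ consecutive requests make a miss
expensive. Our contribution is the stopping rule, which makes the blocks and
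their isolation unnecessary. We never arrange a burst or wait for the fetches
of a burst to finish, and we do not need to know what is in flight when an item
becomes missing for a second time. The earlier proofs are already short, so the
saving is in the number of ingredients more than in the number of lines.

\section{Preliminaries}

\subsection{The delayed hits model}

The items are $[n]=\{1,\dots,n\}$. The cache holds exactly $k$ of them, and
initially holds $[k]$. At each step $t=1,2,\dots$ at most one item is
requested. A request for a cached item has latency $0$. A request for an
uncached item starts a \emph{fetch} of that item, which is \emph{in flight}
until it returns at the end of step $t+Z-1$. (This is the rule of \cite{MW20}.
Under the rule of \cite{GSS25}, the request starts a fetch only if none is in
flight for that item. The reader may adopt either.)

When a fetch of $x$ returns at the end of step $u$, it serves all waiting
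requests for $x$, and one that was made at step $t$ has latency $u-t+1\ge1$. If
$x$ is not in the cache, the algorithm may now insert it in place of another
item. The cache changes in no other way. Fetches in flight after the last
request run to completion.

Fetches return in the order in which they were started, so the latency of a
request is determined as soon as the request is made. We charge it to the
algorithm at that moment.

\subsection{Offline and online algorithms}

An \emph{offline} algorithm sees the whole request sequence $\sigma$ in
advance. An \emph{online} algorithm makes its decision at the end of step $t$
from the first $t$ steps alone. We write $\A(\sigma)$ for the total latency of
a deterministic algorithm $\A$, and $\opt(\sigma)$ for the least total latency
of an offline algorithm. The \emph{competitive ratio} $\alpha_\A$ is the least
$\alpha\ge1$ such that $\A(\sigma)\le\alpha\cdot\opt(\sigma)$ for all finite
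$\sigma$, or $\infty$ if there is no such $\alpha$.

\section{Lower bound on the competitive ratio}\label{sec:ratio}

We now prove Theorem~\ref{thm:main}. Put $B=Z(Z+1)/2$. We request only items of
$[k+1]$, so at every step exactly one of them is missing from $\A$'s cache.

\parhead{The request sequence.}
In the first $Z$ steps, request $k+1$ once and then item $1$ for $Z-1$ steps.
Every algorithm pays exactly $Z$ for this opening, and its only fetch, that of
$k+1$, returns at the end of step $Z$. Then follow one rule:
\begin{quote}
\emph{At every step request the item missing from $\A$'s cache, and stop as
soon as these requests have cost $\A$ at least $kB$ in total.}
\end{quote}
Each such request costs at least $1$, so the rule stops. Since $\A$ is
deterministic and online, this defines a fixed sequence $\sigma$ with
$\A(\sigma)\ge Z+kB$.

\begin{claim}\label{clm:few}
At most $k$ distinct items are requested after step $Z$.
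\end{claim}

\begin{proof}
Suppose that the rule requests $x$ for the first time at step $t$. No earlier
fetch of $x$ is in flight, so $x$ stays missing until the end of step $t+Z-1$.
Unless it stops first, the rule therefore requests $x$ for $Z$ steps in a row,
at a cost of $Z+(Z-1)+\dots+1=B$. Thus each new item costs $B$ before any other
item is requested, and the rule stops before it reaches a $(k+1)$-st item.
\end{proof}

\parhead{The offline latency.}
By Claim~\ref{clm:few}, some $j\in[k+1]$ is not requested after step $Z$. When
$k+1$ returns at the end of step $Z$, an offline algorithm can make its cache
$[k+1]\setminus\{j\}$, by evicting $j$ or, if $j=k+1$, by doing nothing. It
pays nothing afterwards, so $\opt(\sigma)=Z$. Hence
\[
  \alpha_\A\;\ge\;\frac{\A(\sigma)}{\opt(\sigma)}\;\ge\;\frac{Z+kB}{Z}
  \;=\;1+\frac{k(Z+1)}{2},
\]
which proves Theorem~\ref{thm:main}.\qed

\parhead{Why the rule counts cost.}
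One might try to stop after $kZ$ requests for the missing item, the length of
$k$ bursts. This fails under the fetch rule of \cite{MW20}. Against an
algorithm that never changes its cache, all of these requests are for $k+1$.
After the first $Z$ of them a fetch returns at every step, so each further
request costs only $1$, and the resulting ratio is just $k+(Z+1)/2$. The idle
steps of \cite{MW20} prevent such cheap requests. When we stop by cost, they
merely make $\sigma$ longer, which costs the offline algorithm nothing.

\end{document}
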